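# An elementary proof of the exact rate of convergence of the kernel classification rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Döring, Györfi and Walk split the excess error probability of the naive kernel rule into an approximation error and an estimation error, and obtained formulas and tight bounds for them. Their proof rests on the non-uniform Berry–Esseen theorem. We give a proof that needs no central limit theorem and no concentration inequality. The probability that the local vote has the wrong sign is written exactly as an integral over an angle. The Gaussian tail is an integral of the same shape, and the two integrands are compared by the mean value theorem. The resulting remainder has Gaussian instead of cubic decay.

*AMS Classification:* 62G20, 62H30.

*Key words and phrases:* kernel rule, excess error probability, margin condition, normal approximation, Craig's formula

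## 1 Introduction

Döring, Györfi and Walk [6] determined how fast the error probability of the naive kernel rule approaches the Bayes error. Their main result is a pair of formulas, one for the approximation error and one for the estimation error, together with the tight bounds derived from them. We prove these results by elementary means.

Let $(X,Y)$ be a random pair in $\mathbb R^d\times\{0,1\}$, let $\mu$ be the law of $X$, and fix a version $D:\mathbb R^d\to[-1,1]$ of
$$D(x)=\mathbb E\{2Y-1\mid X=x\}.$$
Write $L(g)=\mathbb P\{g(X)\ne Y\}$ for a decision function $g$. The minimum $L^*$ of $L$ is attained by $g^*=\mathbb I_{\{D>0\}}$, and conditioning on $X$ gives
$$L(g)-L^*=\int_{\{g\ne g^*\}}|D|\,d\mu \tag{1}$$
(cf. Theorem 2.2 in [5]). The data $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent copies of $(X,Y)$.

Section 2 recalls the margin condition. Section 3 defines the rule and contains the new argument, Theorem 1. Sections 4 and 5 deduce the results on the two errors. Propositions 1–2, Lemmas 1–4 and Examples 1–2 are numbered like their counterparts in [6]. Proposition 1 and Lemma 4 each need a hypothesis that enters [6] only inside the proof. We state these hypotheses and show that they cannot be dropped.

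## 2 Margin conditions

By (1), a wrong decision costs little where $|D|$ is small. Mammen and Tsybakov [11] obtained fast rates by limiting the mass of this region, and Audibert and Tsybakov [2] did so for plug-in rules. We use the variant of Kohler and Krzyżak [8].

– *The weak margin condition.* There are $c,\alpha>0$ such that for $0<t\le1$
$$\int_{\{|D|\le t\}}|D|\,d\mu\le ct^{1+\alpha}. \tag{2}$$

Since $|D|\le1$, inequality (2) then holds for all $t>0$.

– *The Lipschitz condition.* There is a $C$ such that $|D(x)-D(z)|\le C\|x-z\|$ on $\mathbb R^d$.

Let $\operatorname{sign}a=1$ for $a>0$ and $\operatorname{sign}a=-1$ for $a\le 0$. Smoothness is linked to (2) by the observation
$$\operatorname{sign}a\ne\operatorname{sign}b\quad\Longrightarrow\quad|a|\le|a-b|. \tag{3}$$

Below, $\lambda$ is Lebesgue measure, $U$ is uniform on the unit ball, and $f$ is the density of $X$ when it exists. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend neither on $n$ nor on the bandwidth $h$.

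## 3 Kernel classification

Let $x$ range over the support of $\mu$, and let $S_{x,h}$ be the closed ball of radius $h>0$ around $x$. The kernel rule is $g_{n,h}=\mathbb I_{\{D_{n,h}>0\}}$, where
$$D_{n,h}(x)=\frac1{n\mu(S_{x,h})}\sum_{i=1}^n(2Y_i-1)\mathbb I_{\{X_i\in S_{x,h}\}}.$$
The mean $\bar D_h(x)=\mathbb E\{D_{n,h}(x)\}$ is the $\mu$-average of $D$ over $S_{x,h}$. Suppressing $x$ in the notation, put
$$p=\mu(S_{x,h}),\qquad \delta=|\bar D_h(x)|,\qquad u=\sqrt{np}\,\delta,$$
$$q=\mathbb P\{\operatorname{sign}D_{n,h}(x)\ne\operatorname{sign}\bar D_h(x)\},\qquad A_h=\{\operatorname{sign}\bar D_h\ne\operatorname{sign}D\}.$$
By (1), $\mathbb E\{L(g_{n,h})\}-L^*$ is the sum of the approximation error and the estimation error of [6],
$$I_{n,h}=\int_{A_h}|D|(1-q)\,d\mu,\qquad J_{n,h}=\int_{A_h^c}|D|\,q\,d\mu. \tag{4}$$

Thus the task is to evaluate $q$. In [6] this is done by quoting the non-uniform Berry–Esseen theorem (see Petrov [13]). Even the short proof of that theorem by Pinelis [14] needs special smoothing inequalities. Csáji et al. [4] also rely on a central limit approximation in their later study of partitioning rules.

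We start instead from Craig's formula [3] for the standard normal distribution function:
$$\Phi(-a)=\frac1{2\pi}\int_0^\pi\exp\Big(-\frac{a^2}{1+\cos\theta}\Big)d\theta,\qquad a\ge0. \tag{5}$$
To verify it, let $(R,\varphi)$ be the polar coordinates of a standard normal vector in the plane. Then $\Phi(-a)=\mathbb P\{R\cos\varphi>a\}$. Condition on $\varphi$, use $\mathbb P\{R>t\}=e^{-t^2/2}$, and put $\theta=2|\varphi|$.

Formula (8) below is the counterpart of (5) for the vote, and its ingredients are known. For differences of binomial variables, (7) follows from formulas (18) and (22) of Addona, Wagon and Wilf [1]. Li and Vysotsky [9] use related Fourier integrals. The Poisson analogue of (8) is Pawula's representation [12] of the Marcum $Q$-function, and López-Martínez and Romero-Jerez [10] give asymptotic Gaussian approximations in that setting. What we add is the direct comparison of (8) with (5), which gives a bound for all $n$, $p$ and $\delta$.

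**Theorem 1.** *For every distribution of $(X,Y)$ and all $n$, $h$, $x$, we have $q\le e^{-u^2/2}$. Moreover, if $\sqrt{1-\delta^2}\le\sigma\le1$, then*
$$|q-\Phi(-u/\sigma)|\le\frac{5e^{-u^2/4}}{\sqrt{np}}, \tag{6}$$
*where $\Phi(-u/\sigma)$ is read as $0$ for $\sigma=0$.*

*Proof.* The variables
$$Z_i=\operatorname{sign}(\bar D_h(x))\,(2Y_i-1)\mathbb I_{\{X_i\in S_{x,h}\}}$$
equal $\pm1$ with probabilities $p(1\pm\delta)/2$, and $0$ otherwise. With $T=Z_1+\dots+Z_n$, the probability $q$ is one of the two numbers
$$Q\pm\tfrac12\mathbb P\{T=0\},\qquad\text{where } Q=\mathbb P\{T<0\}+\tfrac12\mathbb P\{T=0\}.$$
We prove the bounds for both numbers. By continuity we may assume $0<\delta<1$.

*The identity.* Put $\rho=\sqrt{1-\delta^2}$ and $r=\sqrt{(1-\delta)/(1+\delta)}$. By independence,
$$\psi(t):=\mathbb E\{(re^{it})^T\}=(1-p+p\rho\cos t)^n .$$
Reading off the coefficients of this even trigonometric polynomial gives
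$$\mathbb P\{T=-k\}=\frac{r^k}\pi\int_0^\pi\psi(t)\cos kt\,dt .$$
The geometric series gives
$$1+2\sum_{k\ge1}r^k\cos kt=\frac{1-r^2}{1-2r\cos t+r^2}=\frac{\delta}{1-\rho\cos t},$$
and therefore
$$Q=\frac1{2\pi}\int_0^\pi\psi(t)\,\frac{\delta\,dt}{1-\rho\cos t}. \tag{7}$$
Now use Kepler's substitution $\cos\theta=(\cos t-\rho)/(1-\rho\cos t)$. It maps $[0,\pi]$ onto itself and satisfies
$$d\theta=\frac{\delta\,dt}{1-\rho\cos t},\qquad(1-\rho\cos t)(1+\rho\cos\theta)=\delta^2 .$$
Hence
$$Q=\frac1{2\pi}\int_0^\pi\Big(1-\frac1n\cdot\frac{u^2}{1+\rho\cos\theta}\Big)^n d\theta. \tag{8}$$

*The tail and the ties.* From $\rho|\cos t|\le(\rho^2+\cos^2t)/2=1-(\delta^2+\sin^2t)/2$ we get
$$|\psi(t)|\le e^{-u^2/2}\,e^{-np\sin^2t/2}.$$
So the integrand of (8) has modulus at most $e^{-u^2/2}$, and $q\le2Q\le e^{-u^2/2}$. Since $\sin t\ge2t/\pi$ on $[0,\pi/2]$, we also get
$$\mathbb P\{T=0\}=\frac1\pi\int_0^\pi\psi(t)\,dt\le e^{-u^2/2}\sqrt{\frac{\pi}{2np}}. \tag{9}$$

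*The comparison.* For $0<\theta<\pi$ put
$$y=1+\rho\cos\theta,\qquad y'=\sigma^2(1+\cos\theta),\qquad w=\frac{u^2}{ny}=\frac{p\delta^2}{y}.$$
The integrand of (8) is $(1-w)^n$, and that of (5) with $a=u/\sigma$ is $e^{-u^2/y'}$. Let
$$H=\sup_{z\ge u^2/2}z^2e^{-z}\le16e^{-2}e^{-u^2/4}\le 2.2\,e^{-u^2/4}.$$

Both $y$ and $y'$ lie in $(0,2]$. We have $|y-y'|\le2\delta^2$, as one sees at the extreme values $\cos\theta=\pm1$ from $\rho,\sigma^2\in[1-\delta^2,1]$. On $(0,2]$ the derivative of $y\mapsto e^{-u^2/y}$ lies between $0$ and $H/u^2$. Thus
$$|e^{-nw}-e^{-u^2/y'}|\le\frac{2\delta^2H}{u^2}=\frac{2H}{np}.$$
If $w\le1$, then $1\ge e^{nw}(1-w)^n\ge(1-w^2)^n\ge1-nw^2$, so
$$|e^{-nw}-(1-w)^n|\le nw^2e^{-nw}\le\frac Hn\le\frac H{np}.$$
If $w>1$, then $y<\delta^2$, that is, $\cos\theta<-\rho$. This confines $\theta$ to an interval of length $\arcsin\delta\le\pi\delta/2$, and both integrands have modulus at most $e^{-u^2/2}$. Altogether,
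$$|Q-\Phi(-u/\sigma)|\le\frac{3H}{2np}+\frac\delta2e^{-u^2/2}.$$

Add half of (9), and use $\delta=u/\sqrt{np}$ and $ue^{-u^2/4}\le1$. For $np\ge1$ this gives (6), with the constant $3.3+0.5+0.7<5$. For $np<1$ we have $u<1$, and the right side of (6) exceeds $1$. ∎

## 4 Approximation error

Up to a factor of about two, the approximation error equals
$$\bar I_h=\int_{A_h}|D|\,d\mu .$$

**Proposition 1.** *For all $n$ and $h$,*
$$\tfrac12\bar I_h-\int_{A_h}|D|\min\Big\{1,\frac5{\sqrt{np}}\Big\}d\mu\le I_{n,h}\le\bar I_h .$$
*In particular, if $n\to\infty$ and either $h$ is fixed or $\inf_{A_h}np\to\infty$, then*
$$\big(\tfrac12+o(1)\big)\bar I_h\le I_{n,h}\le\bar I_h .$$

*Proof.* By (6), $0\le q\le\frac12+\min\{1,5/\sqrt{np}\}$. Insert this in (4). For fixed $h$, use dominated convergence. ∎

The condition $\inf_{A_h}np\to\infty$ is implicit in [6], where the central limit theorem is applied uniformly in $x$. The conditions $h\to0$ and $nh^d\to\infty$ alone do not suffice. To see this, take $f(x)=|x|$ and $D(x)=(x+x_+)/2$ on $[-1,1]$, where $x_+=\max\{x,0\}$, and let $h=n^{-2/3}$. Then $A_h\subset[-h,0]$, and $\bar I_h>0$ because $\bar D_h(0)>0$. An error at $x\in A_h$ requires a sample point in $S_{x,h}$, so $I_{n,h}/\bar I_h\le4nh^2\to0$.

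The next three lemmas follow the arguments of [6], shortened by (3). The order $h^{1+\alpha}$ goes back to Kohler and Krzyżak [8], and the order $h^4$ to Hall and Kang [7].

Let $B_0=\{D=0\}$, and let $B_{0,t}$ be the set of points within distance $t$ of $B_0$. If $f$ is bounded and the Minkowski content $M^*(B_0)=\lim_{t\downarrow0}\lambda(B_{0,t}\setminus B_0)/t$ is finite, then for some $K$
$$\mu(B_{0,t}\setminus B_0)\le Kt\qquad\text{for all }t>0. \tag{10}$$

**Lemma 1.** *Let $D$ be Lipschitz. Then (2) implies $\bar I_h\lesssim h^{1+\alpha}$, and (10) implies $\bar I_h\lesssim h^2$.*

*Proof.* On $A_h$, (3) gives $|D|\le|D-\bar D_h|\le Ch$, so (2) yields $\bar I_h\le c(Ch)^{1+\alpha}$. If $x\in A_h$, then the continuous function $D$ has a zero in $S_{x,h}$. So (10) yields $\bar I_h\le Ch\cdot Kh$. ∎

**Lemma 2.** *Suppose that (10) holds and that, for some $c^*>0$ and all $0<t\le1$, we have $|D|>t$ outside $B_{0,c^*t}$. Then (2) holds with $\alpha=1$.*

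*Proof.* The integral in (2) is at most $t\,\mu(B_{0,c^*t}\setminus B_0)\le Kc^*t^2$. ∎

**Lemma 3.** *Assume (2) and $f\ge f_{\min}>0$ $\mu$-almost everywhere. Let $\tilde f=Df$ be twice differentiable with bounded second derivatives. (It suffices that this holds, with a fixed bound, on the balls $S_{x,h}$, $x\in A_h$.) Then $\bar I_h\lesssim h^{2(1+\alpha)}$.*

*Proof.* The number $\bar D_h(x)$ is a positive multiple of $\mathbb E\{\tilde f(x+hU)\}$. By (3), Taylor's formula and $\mathbb E\{U\}=0$, for $\mu$-almost all $x\in A_h$
$$f_{\min}|D(x)|\le|\tilde f(x)|\le|\tilde f(x)-\mathbb E\{\tilde f(x+hU)\}|\lesssim h^2 .$$
Now apply (2). ∎

In [6] these bounds are shown to be tight for $\alpha=1$ by estimating integrals over spherical caps. A curved decision boundary avoids that computation.

*Example 1.* Let $X$ be uniform on the unit ball and let $h\le1/16$. Put $s(x)=\min\{\|x\|^2,1\}-1/2$, and take $D=s$ or $D=s+s_+^\beta$ with $\beta\ge1$. In either case $D$ is Lipschitz, $B_0$ is the sphere of radius $1/\sqrt2$, and (10) holds.

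On $[-1/4,1/4]$ the density of $s(X)$ is bounded and bounded away from zero. Hence (2) holds with $\alpha=1$, and for $0<t\le1/4$
$$\{-t<s\le0\}\subset A_h\quad\Longrightarrow\quad\bar I_h\gtrsim t^2. \tag{11}$$
If $|s(x)|\le1/4$, then $\|x\|\ge1/2$, the ball $S_{x,h}$ lies in the support, and
$$s(x+hU)=s(x)+2h\langle x,U\rangle+h^2\|U\|^2 .$$

- Let $D=s$. For $|s|\le1/4$ we get $\bar D_h=s+\kappa h^2$ with $\kappa=\mathbb E\{\|U\|^2\}\in(0,1)$. By (11), $\bar I_h\gtrsim h^4$. The balls $S_{x,h}$ with $x\in A_h$ meet $B_0$, so they lie in the open unit ball, where $\tilde f$ is a polynomial. Thus Lemma 3 applies and is tight. (The example in [6] gives $h^{4+\varepsilon}$.)
- Let $D=s+s_+^\beta$ and $-h/4\le s(x)\le0$. The event $\langle x,U\rangle\ge\|x\|/2$ has a probability $\gamma>0$ depending only on $d$, and it implies $s(x+hU)\ge h/4$. So $\bar D_h(x)\ge s(x)+\gamma(h/4)^\beta$, and (11) gives $\bar I_h\gtrsim h^{2\beta}$. The case $\beta=1$ shows that Lemma 1 is tight. For $\beta=1+\varepsilon/2$, $D$ is continuously differentiable in the unit ball and $\bar I_h\gtrsim h^{2+\varepsilon}$.

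Since $p\asymp h^d$ here, Proposition 1 transfers these lower bounds to $I_{n,h}$ when $nh^d\to\infty$.

## 5 Estimation error

Let $\sigma$ be either the constant $1$ or the function $\sqrt{1-p\delta^2}$, and define
$$\bar J_{n,h}=\int_{A_h^c}|D|\,\Phi(-u/\sigma)\,d\mu,\qquad\Delta_{n,h}=\int_{A_h^c}\frac{|D|}{\sqrt{np}\,(1+u^3)}\,d\mu .$$

**Proposition 2.** *For every distribution of $(X,Y)$, all $n$ and $h$, and both choices of $\sigma$,*
$$|J_{n,h}-\bar J_{n,h}|\le5\int_{A_h^c}\frac{|D|\,e^{-u^2/4}}{\sqrt{np}}\,d\mu\le22\,\Delta_{n,h}.$$

*Proof.* Insert (6) in (4), and use $(1+u^3)e^{-u^2/4}\le1+(6/e)^{3/2}<4.4$. ∎

In [6] the second choice of $\sigma$ is made. In our notation the bound there is
$$c_{19}\int_{A_h^c}\frac{|D|}{\sqrt{np}\,(\sigma^3+u^3)}\,d\mu,$$
with a universal constant $c_{19}\le30.84$. Since $\sigma\le1$, Proposition 2 gives it with $c_{19}=22$.

If $X$ has a density, then $\sup_xp\to0$ as $h\to0$, so $\sigma\to1$ uniformly. For any $\varepsilon>0$ and small $h$ we then have $u\le u/\sigma\le\sqrt{1+\varepsilon}\,u$ and $\sigma^3+u^3\ge(1+u^3)/2$. These inequalities give the second half of the proposition in [6], which serves to eliminate $\sigma$. The choice $\sigma=1$ achieves this directly.

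We now show that the remainder is negligible when $h=h_n$ satisfies
$$h\to0,\qquad nh^d\to\infty. \tag{12}$$
The first reduction is taken from [6]. After it, a count of cubes and Fatou's lemma replace the generalized density theorem and the Riesz–Vitali–Scheffé theorem used there.

**Lemma 4.** *Assume (12) and $|\bar D_h|\ge\tilde c|D|$ on $A_h^c$, with a fixed $\tilde c>0$. Suppose that the support $B$ of $\mu$ is bounded, and that $X$ has a density which is positive $\lambda$-almost everywhere on $B$. Then*
$$\Delta_{n,h}=o\Big(\frac1{nh^d}\Big).$$

*Proof.* Put $\tilde u=\tilde c\sqrt{np}\,|D|$ and $r_n=\tilde u/(1+\tilde u^3)\in[0,1]$. Partition $\mathbb R^d$ into congruent cubes of diameter $h$, and let $f_h(x)$ be the mean of $f$ over the cube containing $x$. This cube lies in $S_{x,h}$, so $p\ge d^{-d/2}h^df_h$. Since $\tilde u\le u$ on $A_h^c$,
$$nh^d\Delta_{n,h}\le\frac{h^d}{\tilde c}\int\frac{r_n}p\,d\mu\le\frac{d^{d/2}}{\tilde c}\int_Br_n\frac f{f_h}\,d\lambda .$$

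A cube of positive $\mu$-measure contributes exactly its volume to $\int_Bf/f_h\,d\lambda$, and it lies within distance $h$ of the compact set $B$. Therefore
$$\limsup_n\int_B\frac f{f_h}\,d\lambda\le\lambda(B).$$
By Lebesgue's differentiation theorem, $f_h\to f>0$ almost everywhere on $B$. At such points either $\tilde u=0$ for all $n$ or $\tilde u\to\infty$, so $r_n\to0$. Fatou's lemma gives
$$\liminf_n\int_B(1-r_n)\frac f{f_h}\,d\lambda\ge\lambda(B).$$
Subtracting, $\int_Br_nf/f_h\,d\lambda\to0$. ∎

The proof in [6] also takes $f$ to be positive on the support, and the lemma is false without this. Start from $[0,1]$, and at step $k\ge1$ remove a central gap of length $4^{-k}$ from each of the $2^{k-1}$ current intervals. Let $f=2$ on the gaps and $f=0$ elsewhere. Take $D=1$, $h=1/(2\sqrt n)$ and $n=4^k$.

For $x$ in a gap of step $k$, the ball $S_{x,h}$ contains that gap and lies in the interval from which the gap was removed. So $2\le np\le4$ on a set of $\mu$-measure $2^{-k}=1/(2nh)$, and $\Delta_{n,h}\ge1/(36nh)$.

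For the upper bound on $J_{n,h}$, [6] refers to Kohler and Krzyżak [8]. Theorem 1 and the usual slicing argument (cf. [2]) give the following form of it. Put $v=(nh^d)^{-1/2}$.

**Lemma 5.** *Assume (2) and $p\ge c'h^d$. Let $b\ge0$, and suppose that $|\bar D_h|\ge\tilde c|D|$ on $A_h^c\cap\{|D|>b\}$. Here $c',\tilde c>0$ are fixed, while $b$ may depend on $h$. Then*
$$J_{n,h}\lesssim(b+v)^{1+\alpha}.$$

*Proof.* Put $t=b+v$. On $A_h^c\cap\{jt<|D|\le(j+1)t\}$, $j=0,1,\dots$, we have $u^2\ge c'\tilde c^2j^2$. By $q\le e^{-u^2/2}$ and (2),
$$J_{n,h}\le ct^{1+\alpha}\sum_{j\ge0}(j+1)^{1+\alpha}e^{-c'\tilde c^2j^2/2}.\qquad∎$$

For $\alpha=1$ and $b=0$ this is the bound $J_{n,h}\lesssim1/(nh^d)$. For Lipschitz $D$ one may always take $b=2Ch$ and $\tilde c=1/2$. Together with Lemma 1 and $h=n^{-1/(d+2)}$, that gives the rate $n^{-(1+\alpha)/(d+2)}$ of [8].

*Example 2.* Assume (12), and let $X$ be uniform on $[-1,1]^d$ or on the unit ball. Then $h^d\lesssim p\le h^d$, so $u\le1$ wherever $|\bar D_h|\le v$. By (6),
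$$J_{n,h}\ge\big(\Phi(-1)-o(1)\big)\int_{A_h^c\cap\{|\bar D_h|\le v\}}|D|\,d\mu. \tag{13}$$

- On the cube take $D(x)=x_1$, as in [6]. By symmetry $\bar D_h=D$ for $|x_1|\le1-h$, so the integral in (13) is eventually at least $v^2/2$. Elsewhere $|\bar D_h|\ge|D|-h\ge|D|/2$ for small $h$, so Lemma 5 applies with $b=0$ and $\alpha=1$. Hence
$$J_{n,h}\asymp\frac1{nh^d}.$$
- On the ball take $D=s$ from Example 1. The domain in (13) eventually contains $\{-v\le s+\kappa h^2\le0\}$, so $J_{n,h}\gtrsim v(v+h^2)$. Further, $|\bar D_h-D|$ is at most $h^2$ for $|s|\le1/4$ and at most $2h$ elsewhere. So Lemma 5 applies with $b=2h^2$ and $\tilde c=1/2$. Together with Example 1 this gives
$$\mathbb E\{L(g_{n,h})\}-L^*\asymp h^4+\frac1{nh^d}.$$

In the second case $nh^dJ_{n,h}\to\infty$ if $nh^{d+4}\to\infty$. Thus $b$ cannot be omitted from the bound in Lemma 5, and the estimate $J_{n,h}\lesssim1/(nh^d)$, quoted as (16) in [6], requires more than a lower bound on the density.

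## 6 Conclusion

The formulas of [6] for both errors follow from the resemblance between the exact expression (8) and Craig's formula (5). The comparison uses a geometric series, one substitution and the mean value theorem. It improves the remainder from $(1+u^3)^{-1}$ to $e^{-u^2/4}$, and it supplies the exponential bound behind the upper rates as well.

The argument is short because the naive kernel produces summands with only three values, and because only the sign of their sum matters. It does not prove the general Berry–Esseen theorem, and it does not address the two conjectures in Section 5 of [6].
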